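\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\na}{^\natural}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Polar Deconvolution with Unknown Weights}
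\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex demixing recovers $k$ structured signals from compressed and noisy measurements of their sum. Its sharp guarantees assume that the regularizers have been weighted using information about the unknown signals. This paper removes that assumption for randomly rotated signals with arbitrary compact atomic sets. We give a procedure that is told neither the weights, the complexities of the signals, nor the noise level, and that solves a number of convex programs polynomial in $k$. For undersampling ratios up to one half, it stably recovers every component once the number of measurements exceeds both $1+\epsilon$ times the sum of the statistical dimensions and a polynomial in $k/\epsilon$ times the logarithm of the dimension. To first order, this is the phase transition of the ideally weighted program. The signals need only be approximately structured. The analysis attaches two numbers to each convex set at each scale, and shows that they add under randomly rotated vector sums and that their totals can be read from the data.
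\end{abstract}

\section{Introduction}

In a demixing problem, signals $x_1\na,\dots,x_k\na\in\R^n$ must be estimated individually from $m\le n$ observations
\begin{equation}\label{eq:model}
 b=M\sum_{i=1}^k x_i\na+\eta ,
\end{equation}
where $M$ is known and $\eta$ is noise. The structure of the $i$th signal is described by an atomic set $\cA_i$ \cite{crpw}. Put $\cK_i=\conv(\cA_i\cup\{0\})$. The associated gauge is
\[
 \gamma_i(x)=\inf\{\tau\ge0\mid x\in\tau\cK_i\}.
\]
The complexity of $x_i\na$ is the statistical dimension $\delta_i$ of the descent cone of $\gamma_i$ at $x_i\na$ \cite{almt}. We write $\Delta=\sum_i\delta_i$.

\subsection{Polar convolution and its weights}

Fan, Jeong, Joshi, and Friedlander \cite{fan} combine the gauges by polar convolution, which yields the gauge of $\sum_i\lambda_i\cK_i$. They minimize it subject to $\|Mx-b\|\le\alpha$ and then decompose the minimizer. Their main theorem concerns Gaussian $M$ and randomly rotated signals. If $\sum_i\sqrt{\delta_i}$ is at most a constant multiple of $\sqrt n/k$, it gives with high probability
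\begin{equation}\label{eq:fan}
 \|x_i^*-x_i\na\|\le
 \frac{4\alpha}{\big[\sqrt{m-1}-2\sum_i\sqrt{\delta_i}-t\big]_+}.
\end{equation}
The theorem requires $\alpha\ge\|\eta\|$. It also requires the weights $\lambda_i$ to be exactly proportional to the unknown numbers $\gamma_i(x_i\na)$. Its authors single out the second requirement as a significant one, propose a grid search when the weights are unavailable, and leave the analysis of inexact weights open. Such a grid has size exponential in $k$.

We show that the weights can be dispensed with. No exhaustive search is needed, and the number of measurements is governed by $\Delta$ instead of $4(\sum_i\sqrt{\delta_i})^2$.

\subsection{Testing and sweeping}

Our procedure has two parts.

\paragraph{Testing} Given trial levels $\tau_1,\dots,\tau_k$, we add known Gaussian noise to the data and fit them by least squares over $\sum_i\tau_i\cK_i$. Two statistics of the residual estimate a point in the plane. This point is a sum of contributions from the separate signals, and the $i$th contribution depends on no level other than $\tau_i$.

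\paragraph{Sweeping} Choosing levels that make this sum small resembles a knapsack problem with two constraints. The contributions are hidden, and their sum is visible only when it is already small enough. We therefore keep short lists of partial choices, use them to complete and compare new choices, and rebuild them as the target accuracy is slowly refined.

\begin{table*}[t]
\centering
\begin{tabular}{lllll}
\toprule
Reference & Information supplied & Leading-order condition on $m$ & Noise constant & Signals\\
\midrule
McCoy and Tropp \cite{mt} & all $\gamma_i(x_i\na)$ & $m>\Delta$ & unspecified & exactly structured\\
Fan et al.\ \cite{fan} & their ratios, and $\alpha$ & $m>4(\sum_i\sqrt{\delta_i})^2$ & explicit & exactly structured\\
This paper & one crude upper bound & $\min\{m,n/2\}>(1+\epsilon)\Delta$ & explicit order & approximately structured\\
\bottomrule
\end{tabular}
\medskip
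\caption{Guarantees for demixing $k$ randomly rotated signals. Section~\ref{sec:compare} discusses the side conditions.}\label{tab}
\end{table*}

\subsection{Related work}

The closest result is that of McCoy and Tropp \cite[Theorem A]{mt}. They proved that least squares under the constraints $\gamma_i(x_i)\le\gamma_i(x_i\na)$ has a phase transition at $m=\Delta$. Gu and Banerjee \cite{gu} obtained componentwise error bounds under the same constraints. Foygel and Mackey \cite{fm} chose penalty weights for two components from knowledge of their complexities. For particular decomposable norms, fixed weights work at the price of constant or logarithmic factors \cite{wright}. Table~\ref{tab} summarizes the results for our model.

Data-driven tuning is better understood for a single signal. Ward \cite{ward} used held-out measurements to select among given candidates. Mousavi, Maleki, and Baraniuk \cite{mmb} tuned the Lasso and approximate message passing in an asymptotic Gaussian model. We know of no earlier procedure that reaches the threshold $\Delta$ for general atomic sets with unknown weights and polynomially many convex programs.

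Several of our ingredients have antecedents. The link between denoising risk and recovery thresholds comes from \cite{djm,oh}. The picture in which a rotationally invariant regression problem behaves like Gaussian denoising comes from the message-passing literature \cite{oamp,vamp,gak}. We prove the finite-dimensional form that we need by a calculation in the style of the local kinematic formulas \cite{sw}. Our test statistic is randomized generalized cross-validation \cite{ghw,girard}. The identification of degrees of freedom with face dimension appears in \cite{mw}. The search combines the trimming of knapsack tables \cite{ik} with alternating sweeps like those of tensor cross approximation \cite{ot}, and its stopping rule follows Lepski \cite{lepski}.

\subsection{Roadmap and contributions}

Section~\ref{sec:profile} defines the profile of a convex set. Section~\ref{sec:add} shows that profiles add and can be measured. Section~\ref{sec:main} states the recovery theorem, and Section~\ref{sec:alg} describes the search. All proofs are in the Appendix. The contributions are:
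\begin{itemize}
\item stable demixing at the first-order threshold of the ideally weighted program, without weights or a noise level (Theorem~\ref{thm});
\item an error bound that adapts to the best low-complexity approximation of the signals, for any $M$ of full row rank;
\item a search that solves polynomially many convex programs (Algorithm~\ref{alg}).
\end{itemize}

\subsection{Notation and assumption}

Norms are Euclidean unless marked, and a tuple has $\|x\|^2=\sum_i\|x_i\|^2$. The projection onto a closed convex set $\cC$ is $\Pi_\cC$. For a closed convex cone, $\delta(\cD)=\E\|\Pi_\cD(g)\|^2$ with $g$ standard Gaussian. Let $\cD_i(z_i)$ be the closed cone generated by $\gamma_i(z_i)\cK_i-z_i$, and put
\[
 \Delta(z)=\sum_{i=1}^k\delta(\cD_i(z_i)).
\]
An inequality between a vector and a scalar applies to each entry. The letters $C,c$ denote positive absolute constants that may change from line to line. Those with subscripts are fixed.

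\begin{assumption}[Random rotations]\label{ass}
The matrix $M$ has full row rank. For fixed vectors $\hat x_i$ and fixed compact subsets $\hat\cA_i$ of the unit ball, $x_i\na=Q_i\hat x_i$ and $\cA_i=Q_i\hat\cA_i$. The $Q_i$ are uniform on $\SO(n)$ and are independent of each other and of $M$.
\end{assumption}

Scaling an atomic set does not change its descent cones, so the unit ball is only a normalization. We call the noise \emph{oblivious} if the rotations are independent of $(M,\eta)$. Fix $\epsilon\in(0,1/10)$ and set
\begin{gather*}
 \bar m=\min\{m,n/2\},\qquad p=\lfloor(1-\epsilon)\bar m\rfloor,\\
 \kappa=c_0\epsilon/k,\qquad N=\sqrt{n/m}\,\|M^\dagger\eta\|,
\end{gather*}
where $c_0$ is sufficiently small.

\section{Profiling the components}\label{sec:profile}

Let $\cC\subset\R^n$ be nonempty, compact, and convex. It need not contain the origin. For $\sigma>0$ let $e=\Pi_\cC(\sigma g)$, and define
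\begin{equation}\label{eq:profile}
\begin{gathered}
 R=\frac{\E\|e\|^2}{\sigma^2},\qquad a=\frac{\E\ip ge}{\sigma},\\
 s=\frac{\sigma\sqrt{n-2a+R}}{n-a},\\
 \theta=n-\frac{\sigma^2}{s^2}=\frac{nR-a^2}{n-2a+R}.
\end{gathered}
\end{equation}
By Stein's identity, $a\in[0,n)$ is the expected divergence of the projection. The number $s$ is a cross-validation score, and $\theta$ is a corrected form of the risk $R$.

\begin{definition}
If some $\sigma$ with $\max\{\theta,a\}<p$ has score $s$, the \emph{profile} of $\cC$ at scale $s$ is $v_\cC(s)=(\theta,a)$. Otherwise $v_\cC(s)=(\infty,\infty)$.
\end{definition}

\begin{proposition}[Regularity of profiles]\label{prop:reg}
Profiles are well defined and nonnegative. Every finite sum $V$ of profiles has the following properties.
\begin{enumerate}
\item[a)] $\|V(s)\|_\infty$ is nonincreasing in $s$.
\item[b)] If $V(s)\le(1-\epsilon/4)p$ and $|\log(s'/s)|\le\epsilon^2/16$, then
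\[
 \|V(s')-V(s)\|_\infty\le(2p/\epsilon)\,|\log(s'/s)|.
\]
\end{enumerate}
\end{proposition}

The sets of interest are the sets of possible errors,
\[
 \cC_i(\tau_i)=Q_i^T(\tau_i\cK_i-x_i\na),
\]
which are deterministic. Near the correct level, both entries of the profile are essentially at most $\delta_i$.

\begin{proposition}[Bound by statistical dimension]\label{prop:dim}
Suppose that $\cC\subset y_0+\cD$ for a closed convex cone $\cD$, that $y_1\in\cC$, and that $\|y_0\|,\|y_1\|\le h$. Then
\[
 v_\cC(s)\le\Big(\sqrt{\delta(\cD)}+\frac{3h}{s\sqrt n}\Big)^2
\]
whenever the right-hand side is less than $p$.
\end{proposition}

\section{Inducing additivity through random rotation}\label{sec:add}

The procedure draws, once and independently of the data, a vector $g\sim\cN(0,I_p)$ and a uniformly random $p\times m$ matrix $U$ with orthonormal rows. It forms
\[
 P=U(MM^T)^{-1/2}M,\qquad \tilde b=U(MM^T)^{-1/2}b .
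\]
The rows of $P$ are orthonormal. For levels $\tau=(\tau_1,\dots,\tau_k)$ and $\nu>0$, consider
\begin{equation}\tag{P}\label{eq:P}
 \underset{x_i\in\tau_i\cK_i}{\text{minimize}}\quad
 \Big\|\tilde b+\nu g-P\sum_{i=1}^k x_i\Big\| .
\end{equation}
This is the level-set subproblem of \cite{fan} with weights $\tau$, together with the decomposition of its solution. From the optimal residual vector $r$ compute
\begin{equation}\label{eq:stats}
 f=\frac{\ip rg}{\nu},\quad \hat s=\frac{\|r\|}{f},\quad
 \hat v=\Big(p-\frac{\nu^2}{\hat s^2},\ p-f\Big).
\end{equation}
We use these statistics only when $f>0$.

\begin{proposition}[Additivity]\label{prop:add}
Let $\Lambda\ge n$ and $\nu\in[1/\Lambda,\Lambda]$. Let $\cC_0,\dots,\cC_k$ be compact convex subsets of the ball of radius $\Lambda$. Fix $P$, and let $Q_0,\dots,Q_k$ be independent uniform rotations, independent of $g$. Let $e\in\prod_i\cC_i$ minimize the norm of $r=\nu g-P\sum_iQ_ie_i$. Suppose that $C\log\Lambda\le T\le(\epsilon/k)^Cp$. With probability at least $1-e^{-T/2}$, the condition $\hat v\in(-2p,(1-\epsilon/2)p)^2$ implies
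\begin{gather*}
 \Big\|\hat v-\sum_{i=0}^k v_{\cC_i}(\hat s)\Big\|_\infty\le(k/\epsilon)^C\sqrt{Tp},\\
 \|e\|\le C\hat s\sqrt{np}.
\end{gather*}
\end{proposition}

The extra set $\cC_0$ will represent the noise.

\subsection{Measuring at a prescribed scale}

We reach a given scale by varying $\nu$. The routine $\texttt{TEST}(\tau,s)$ solves \eqref{eq:P} for every integer power $\nu$ of $1+\kappa^4$ with $\epsilon p/2\le\nu^2/s^2\le4p$. It \emph{accepts} if one of them gives
\begin{equation}\label{eq:accept}
 \hat v\in[-p,(1-\epsilon)p]^2,\qquad|\log(\hat s/s)|\le\kappa^2 .
\end{equation}
It then returns $\hat v$ and the minimizer $x$ for the first such $\nu$.

\begin{proposition}[Reliability of the test]\label{prop:test}
Suppose that Assumption~\ref{ass} holds, that $\|x_i\na\|\le1$ for all $i$, and that $\log n\le t\le(\epsilon/k)^Cm$. Let the noise be oblivious with $N\le n$. With probability at least $1-e^{-t}$, there is a singleton $\cC_0$, whose element has norm at most $2N$, such that
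\[
 V(\tau,s)=v_{\cC_0}(s)+\sum_{i=1}^kv_{\cC_i(\tau_i)}(s)
\]
has the following properties for all $\tau\in([0,1]\cap e^{-2t}\mathbb Z)^k$ and $e^{-t}/\sqrt{np}\le s\le1$.
\begin{enumerate}
\item[a)] If the test accepts, then $\|\hat v-V(\tau,s)\|_\infty\le\kappa p$ and $\|x-x\na\|\le C_0s\sqrt{np}$, where $C_0\ge1$.
\item[b)] If $V(\tau,s)\le(1-2\epsilon)p$, then the test accepts.
\end{enumerate}
For arbitrary noise, the same holds with $\cC_0=\{0\}$ at those scales for which $s\sqrt{np}\ge(k/\epsilon)^CN$.
\end{proposition}

\section{Recovering the components}\label{sec:main}

Besides the data and the atomic sets, the procedure receives parameters $\epsilon,t$ and an upper bound $\Gamma$ on the size of the signals. The bound may be very crude, because it enters the error only through $\Gamma e^{-t}$.

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} holds, that $\|x_i\na\|\le\Gamma$ for all $i$, and that
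\[
 \log n\le t\le(\epsilon/k)^Cm .
\]
Algorithm~\ref{alg} solves at most $(k/\epsilon)^Ct^2$ convex programs. If the noise is oblivious, then with probability at least $1-e^{-t}$ its output satisfies
\begin{equation}\label{eq:main}
 \|x^*-x\na\|\le C\Big(\frac N{\sqrt\epsilon}+\frac{\|x\na-z\|}{\epsilon}+\Gamma e^{-t}\Big)
\end{equation}
for every tuple $z$ with $\max_i\gamma_i(z_i)\le\Gamma$ and
\begin{equation}\label{eq:thresh}
 \Delta(z)\le(1-10\epsilon)\min\{m,n/2\}.
\end{equation}
If the noise depends arbitrarily on $M$ and the rotations, the same statement holds with $(k/\epsilon)^C$ in place of the factor $C$ in \eqref{eq:main}.
\end{theorem}

Taking $z=x\na$ gives a counterpart of \eqref{eq:fan}.

\begin{corollary}[Gaussian measurements]\label{cor}
In Theorem~\ref{thm}, let $M$ have independent standard Gaussian entries, with $m\le n/2$, and let the noise be oblivious. If $\max_i\gamma_i(x_i\na)\le\Gamma$ and $\Delta\le(1-10\epsilon)m$, then
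\[
 \Big(\sum_{i=1}^k\|x_i^*-x_i\na\|^2\Big)^{1/2}\le\frac{C\|\eta\|}{\sqrt{\epsilon m}}+C\Gamma e^{-t}
\]
with probability at least $1-2e^{-t}$.
\end{corollary}

The corollary holds because the smallest singular value of $M$ is at least $\sqrt n/5$ with probability at least $1-e^{-cn}$. When $m>n/2$, it can be applied after discarding rows.

\subsection{Comparison of error bounds}\label{sec:compare}

For signals of equal complexity, \eqref{eq:fan} needs $m>4k\Delta$ and $n\gtrsim k^3\Delta$. Condition \eqref{eq:thresh} needs $m$ slightly above $\Delta$ and $n$ slightly above $2\Delta$. The program that is given every $\gamma_i(x_i\na)$ fails with high probability when $m\le\Delta-C\sqrt\Delta$ \cite[Theorem A]{mt}. In the range of the theorem, ignorance of the weights therefore costs nothing to first order.

The freedom in $z$ is also useful. An arbitrarily small dense perturbation of a sparse vector raises $\delta_i$ to nearly $n$, which makes the earlier bounds void. In \eqref{eq:main} it only adds a term proportional to its norm. Taking $z_i=0$ treats a weak component as noise, and the procedure need not know which components are weak.

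The theorem does not contain \eqref{eq:fan} in every respect. It needs $m\ge(k/\epsilon)^C\log n$. It leaves the term $\Gamma e^{-t}$ even without noise, although that term can be made exponentially small in $m$ for fixed $k$ and $\epsilon$. Its constant is polynomial in $k/\epsilon$ when the noise is chosen with knowledge of the rotations. Finally, we count exact solutions of convex programs, and we make no claim that the constants are practical.

\section{Testing and sweeping algorithm}\label{sec:alg}

Rescale the data so that $\Gamma=1$.

\subsection{Candidate levels}

At scale $s$ the target accuracy is $\beta=s\sqrt{np}$. From the current estimate $x$ compute
\[
 \ell_i=\min\{\tau\ge0\mid\dist(x_i,\tau\cK_i)\le3C_0\beta\}.
\]
The menu $\cT_i$ consists of the numbers
\begin{equation}\label{eq:menu}
 \ell_i\quad\text{and}\quad\ell_i+(1-\kappa^2)^l,\quad l=0,\dots,\lceil2t/\kappa^2\rceil,
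\end{equation}
each truncated at $1$ and rounded down to a multiple of $e^{-2t}$.

\subsection{Alternating sweeps}

A \emph{prefix} $\pi$ assigns levels to the signals $1,\dots,i$, and a \emph{suffix} $\varsigma$ assigns levels to the rest. Their concatenation is written $\pi\varsigma$. A sweep uses suffix lists $\cS_i$ to build prefix lists $\cP_i$. If two prefixes have nearly equal test values with one common suffix, then by additivity they are interchangeable with every suffix, and one of them can be dropped. The next sweep runs in the opposite direction at a slightly smaller scale.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Demixing without weights. On termination it returns $x^*=x$.}\label{alg}
$x\gets0$; $s\gets1$; each $\cS_i\gets\{\text{the zero suffix}\}$\;
\While{$\beta=s\sqrt{np}\ge e^{-t}$}{
 form the menus \eqref{eq:menu}; $\cP_0\gets\{\text{empty prefix}\}$\;
 \For{$i=1,\dots,k$}{
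  $\cP_i\gets\emptyset$\;
  \For{$\pi\in\cP_{i-1}\times\cT_i$}{
   find $\varsigma\in\cS_i$ such that $\texttt{TEST}(\pi\varsigma,s)$ accepts with $\hat v\le(1-3\epsilon)p$; if there is none, skip $\pi$\;
   add $\pi$ to $\cP_i$ unless, for some $\pi'\in\cP_i$, $\texttt{TEST}(\pi'\varsigma,s)$ accepts with $\|\hat v'-\hat v\|_\infty\le3\kappa p$\;
  }
  \lIf{$\cP_i=\emptyset$ or $|\cP_i|>(1+1/\kappa)^2$}{stop}
 }
 $x'\gets$ minimizer from the test of a member of $\cP_k$\;
 \lIf{$\|x'-x\|>3C_0\beta$}{stop}
 $x\gets x'$; $s\gets(1-\epsilon^2/32)s$\;
 reverse the order of the signals; $\cS_i\gets\cP_{k-i}$ for all $i$\;
}
\end{algorithm}

\section{Looking ahead}

The restriction $\Delta<n/2$ comes mainly from Proposition~\ref{prop:reg}, where the inequality $\theta+a<n$ makes the score increase with $\sigma$. The ideally weighted program works up to $\Delta\approx n$, and we do not know whether polynomially many programs suffice in the remaining range. It would also be valuable to find a lighter search with the same guarantee.

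\appendices
\section{Proofs}

The size assumptions allow us to take $n$ and $p$ larger than any fixed power of $k/\epsilon$. We do so without further comment.

\subsection{Lemmas}

We use three standard facts.

First, $\Pi_\cC$ is differentiable almost everywhere. Its derivative $J$ at $y$ is symmetric and satisfies
\begin{equation}\label{eq:J}
 0\preceq J\preceq I,\qquad J\,(y-\Pi_\cC(y))=0 .
\end{equation}
For a polyhedron, $J$ projects onto the direction space of the face whose relative interior contains $\Pi_\cC(y)$. We call the dimension $d$ of that face the \emph{face dimension}. Write an exterior point as $y=e+\psi w$, where $e=\Pi_\cC(y)$ and $\|w\|=1$. Then
\begin{equation}\label{eq:steiner}
 dy=\psi^{n-d-1}\,d\psi\;d\Theta_\cC(e,w).
\end{equation}
Here $\Theta_\cC$ is the sum, over faces, of Lebesgue measure on the face times spherical measure on its unit normals.

Second, let two compact convex sets be given, and rotate one of them. For almost every rotation they do not contain parallel segments lying in parallel supporting hyperplanes \cite[Section 2.3]{schneider}.

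Third, for locally Lipschitz $F$ and $q\ge2$, Pisier's inequality \cite{pisier} gives
\begin{equation}\label{eq:pisier}
 \|F(g)-\E F(g)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F(g)\|\,\big\|_{L^q}.
\end{equation}

\begin{lemma}[Estimating a divergence]\label{lem:div}
Let $\cC$ be a polytope, and let $\Phi(g)$ be either $\Pi_\cC(g)$ or $g-\Pi_\cC(g)$. Let $D=\operatorname{div}\Phi(g)$ and $0<\lambda\le1/2$. With probability at least $1-2e^{-T}$,
\[
 |D-\ip g{\Phi(g)}|\le\lambda\big(D+\|\Phi(g)\|^2\big)+T/\lambda .
\]
\end{lemma}

\begin{proof}
The maps $g\mapsto g\pm\lambda\Phi(g)$ are bi-Lipschitz bijections with Jacobians $(1\pm\lambda)^D$. A change of variables gives
\[
 \E\Big[(1\pm\lambda)^D\exp\big(\mp\lambda\ip g\Phi-\lambda^2\|\Phi\|^2/2\big)\Big]=1 .
\]
Apply Markov's inequality and $\log(1\pm\lambda)\ge\pm\lambda-\lambda^2$.
\end{proof}

\begin{lemma}[Typical Gaussian vectors]\label{lem:typ}
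Let $\cC$ be a polytope, $\sigma>0$, and $2\le T\le n$. Let $e=\Pi_\cC(\sigma g)$ have face dimension $d$, and put $\hat R=\|e\|^2/\sigma^2$ and $\hat a=\ip ge/\sigma$. With probability at least $1-Ce^{-T}$,
\begin{equation}\label{eq:typ}
\begin{gathered}
 |\hat R-R|+|\hat a-a|+|d-a|\le C\sqrt{(R+a+T)T},\\
 \big|\|g\|^2-n\big|\le C\sqrt{nT}.
\end{gathered}
\end{equation}
On this event $R+a\le C(\hat R+d+T)$.
\end{lemma}

\begin{proof}
Both $\|g\|$ and $\hat R^{1/2}$ are $1$-Lipschitz in $g$, so Gaussian concentration controls them. By \eqref{eq:J}, $\nabla\hat a=(e+Je)/\sigma$ has norm at most $2\hat R^{1/2}$. Thus \eqref{eq:pisier} with $q=T$ controls $\hat a$. For $d$, apply Lemma~\ref{lem:div} to $\cC/\sigma$ with $\lambda=\frac12\sqrt{T/(R+a+T)}$. The last claim follows by absorbing the error term.
\end{proof}

The next lemma shows that a uniform rotation produces vectors having any prescribed property that is typical of Gaussian vectors.

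\begin{lemma}[Gaussian domination]\label{lem:dom}
Let $\Lambda\ge n$ and $T\ge1$. Let $\cC$ be a polytope in the ball of radius $\Lambda$, and let $\cC'$ be a polyhedron. For each $\sigma>0$, let $\cG_\sigma$ have standard Gaussian measure at least $1-Ce^{-T}$. Let $Q$ be a uniform rotation, and independently let $\xi\sim\cN(0,\zeta^2I_n)$ with $\zeta=\Lambda^{-5}$.

When $\rho=\dist(\xi,Q\cC+\cC')>0$, write
\[
 \xi=Qe+e'+\rho u,\qquad w=Q^Tu,
\]
with $e\in\cC$, $e'\in\cC'$, and $\|u\|=1$. Let $d,d'$ be the face dimensions of $e,e'$, and put $j=n-d-d'$.

Outside an event of probability $\Lambda^Ce^{-T}+e^{-n/2}$, the conditions $\Lambda^{-2}\le\rho\le\Lambda^2$ and $j\ge10T$ imply that there are $\sigma,\psi>0$ with
\[
 \frac{e+\psi w}{\sigma}\in\cG_\sigma,\qquad
 \frac{\psi}{n-d}=\Big(1+O\big(\sqrt{T/j}\big)\Big)\frac\rho j .
\]
\end{lemma}

\begin{proof}
Restrict to the stated ranges of $\rho$ and $j$, and to the event $\|\xi\|\le2\zeta\sqrt n$, which fails with probability at most $e^{-n/2}$. Let $\omega_l$ be the area of the unit sphere in $\R^l$, and let $\varphi_\sigma$ be the density of $\cN(0,\sigma^2I_n)$. The proof has four steps.

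\textbf{Step 1: the joint density.}
Fix faces with direction spaces $\cL,\cL'$. Let $[Q\cL,\cL']$ be the volume spanned by orthonormal bases of $Q\cL$ and $\cL'$. Almost surely these spaces are in general position, so the decomposition of $\xi$ is unique and
\[
 d\xi=[Q\cL,\cL']\,\rho^{j-1}\,de\,de'\,d\rho\,du ,
\]
where $u$ ranges over the unit sphere of $(Q\cL+\cL')^\perp$.

This sphere corresponds to the zero set of $w\mapsto\Pi_{\cL'}Qw$ on the unit sphere of $\cL^\perp$. On the zero set, the normal Jacobian of this map is $[Q\cL,\cL']$. For fixed $w$, the vector $\Pi_{\cL'}Qw$ has density $\omega_{n-d'}/\omega_n$ at zero. Given that it vanishes, $Qw$ is uniform on the sphere of $\cL'^\perp$. By the coarea formula, $(e,w,e',u,\rho)$ has density
\begin{equation}\label{eq:kr}
 \frac{\rho^{j-1}}{\omega_n}\,
 \E\Big[[Q\cL,\cL']^2\varphi_\zeta(\xi)\mathbf 1_{\|\xi\|\le2\zeta\sqrt n}\Bigm|Qw=u\Big]
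\end{equation}
with respect to $\Theta_\cC\otimes\Theta_{\cC'}\otimes d\rho$, where now $\xi=Qe+e'+\rho u$.

\textbf{Step 2: bound the conditional expectation.}
Write $e=-Hw+e_\perp$ and $e'=-H'u+e'_\perp$, with $e_\perp\perp w$ and $e'_\perp\perp u$. Put $\rho_0=H+H'$, so that
\[
 \xi=(\rho-\rho_0)u+Qe_\perp+e'_\perp .
\]
Condition also on $Qe_\perp$, which fixes $\xi$. If $e_\perp=0$, use any unit vector orthogonal to $w$ in its place. Choose subspaces of $\cL$ and $\cL'$ that are orthogonal to $e_\perp$ and $Qe_\perp$ respectively, with dimensions $d_0=[d-1]_+$ and $d_0'=[d'-1]_+$. Passing to them can only increase the spanned volume. What remains of $Q$ is a uniform rotation in dimension $n-2$. By the Cauchy--Binet formula, the conditional mean of $[Q\cL,\cL']^2$ is at most
\[
 \binom{n-2-d_0'}{d_0}\Big/\binom{n-2}{d_0}
 \le n^C\,\frac{(n-d)!\,(n-d')!}{n!\,j!}.
\]

Next put $q=\max\{\|e_\perp\|,\|e'_\perp\|\}+\zeta/\sqrt n$. Given $Qw=u$, the law of $\|\xi\|$ is symmetric in these two lengths. We may therefore regard the longer vector as the one with uniform direction in $u^\perp$. Change its length to any value in $[q,q+\zeta/\sqrt n]$. This moves $\xi$ by at most $2\zeta/\sqrt n$, and so changes $\log\varphi_\zeta(\xi)$ by at most $6$ when $\|\xi\|\le2\zeta\sqrt n$. Averaging over the new length gives
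\[
 \E\big[\varphi_\zeta(\xi)\mathbf 1_{\|\xi\|\le2\zeta\sqrt n}\mid Qw=u\big]
 \le\frac{C\sqrt n}{\zeta^2\omega_{n-1}q^{n-2}} .
\]
Also $|\rho-\rho_0|\le\rho/(2n)$, so $\rho^j\le C\rho_0^j$. Integrate \eqref{eq:kr} over $\rho$ and use Stirling's formula. The density of $(e,w,e',u)$ is at most
\begin{equation}\label{eq:dens}
 \Lambda^C\,\frac{(n-d)^{n-d}(n-d')^{n-d'}}{n^nj^j}\cdot\frac{\rho_0^j}{\omega_n^2q^n}.
\end{equation}

\textbf{Step 3: factor the bound.}
For real $h$ put
\begin{gather*}
 \psi=h(n-d),\qquad\psi'=h(n-d'),\\
 A=\psi-H,\qquad A'=\psi'-H'.
\end{gather*}
Choose the unique $h$ for which $A,A'>0$ and $AA'=q^2$. Since $A+A'=h(n+j)-\rho_0$, we have $h\ge\rho_0/(2n)$. Since $\min\{A,A'\}\le q$, we have $h\le q+|H|+|H'|$. Set
\[
 Y=\sqrt{q^2+A^2},\qquad Y'=\sqrt{q^2+A'^2}.
\]
Because $\|e'\|\le3\Lambda^2$, each of $\psi,\psi',Y,Y'$ lies in $[\Lambda^{-C},\Lambda^C]$. Moreover, $Y\ge\|e+\psi w\|$, $Y'\ge\|e'+\psi'u\|$, and $YY'=q(A+A')$. With $y=\rho_0/(hj)$,
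\[
 \frac1{q^n}=\frac{h^n(n+j-jy)^n}{(YY')^n}\le\frac{h^nn^ne^{j(1-y)}}{(YY')^n}.
\]
Hence \eqref{eq:dens} is at most
\begin{equation}\label{eq:factor}
 \Lambda^C\,\frac{\psi^{n-d}}{\omega_nY^n}\cdot\frac{\psi'^{\,n-d'}}{\omega_nY'^{\,n}}\cdot e^{-j(y-1-\log y)} .
\end{equation}

\textbf{Step 4: compare with Gaussian measures.}
Choose an integer power $\sigma$ of $1+1/n$ with $Y\le\sigma\sqrt n<(1+1/n)Y$. At most $\Lambda^C$ values of $\sigma$ occur. Let $I=[\psi,\psi+\min\{\psi,Y\}/n]$. For $\tilde\psi\in I$, Stirling's formula gives $\varphi_\sigma(e+\tilde\psi w)\ge n^{-C}/(\omega_nY^n)$. Therefore
\[
 \frac{\psi^{n-d}}{\omega_nY^n}\le\Lambda^C\int_I\varphi_\sigma(e+\tilde\psi w)\,\tilde\psi^{\,n-d-1}\,d\tilde\psi ,
\]
and likewise for the primed factor, with some $\sigma'$.

Insert these bounds in \eqref{eq:factor}, sum over $\sigma$ and $\sigma'$, and apply \eqref{eq:steiner} to both sets. The configurations for which no $\tilde\psi\in I$ has $(e+\tilde\psi w)/\sigma\in\cG_\sigma$ have probability at most $\Lambda^Ce^{-T}$. The same bound holds for those with $j(y-1-\log y)>T$. Every other configuration has a suitable $\tilde\psi$, and has $y\ge1/2$ and $|y-1|\le C\sqrt{T/j}$. The claim follows because $\tilde\psi/\psi$ and $\rho_0/\rho$ are both $1+O(1/n)$.
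\end{proof}

\subsection{Proof for Proposition~\ref{prop:reg}}

Minimizing a quadratic shows that
\[
 \theta=\min_{\lambda\in\R}\E\|g-\lambda(g-e/\sigma)\|^2 .
\]
Thus $0\le\theta\le R$. By \eqref{eq:J}, the number $\mu=\E\ip g{Jg}$ lies in $[0,\theta]$.

Let a dot denote differentiation in $\log\sigma$. Then $\dot a=\mu-a$. Also, $\E\dist^2(\sigma g,\cC)=s^2(n-a)^2$ has derivative $2\sigma^2(n-a)$. It follows that
\[
 \frac{\dot s}{s}=\frac{n-\theta-a+\mu}{n-a},\qquad
 \dot\theta=-\frac{2(n-\theta)(\theta-\mu)}{n-a}.
\]
Since $\dot\theta\le0$ and $\dot a\le\theta-a$, the function $\max\{\theta,a\}$ is nonincreasing. It tends to zero because $\cC$ is bounded. It is therefore below $p$ exactly on a half-line $(\sigma_0,\infty)$.

On this half-line, $n-\theta-a\ge n-2p\ge\epsilon n$, so $s$ is strictly increasing and the profile is well defined. As $\sigma\downarrow\sigma_0$, either $s\to0$ or $\max\{\theta,a\}\to p$. Changing variables,
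\begin{equation}\label{eq:ode}
\begin{gathered}
 -\frac{2\theta}\epsilon\le\frac{d\theta}{d\log s}\le0,\\
 \frac{da}{d\log s}=\frac12\frac{d\theta}{d\log s}+\theta-a .
\end{gathered}
\end{equation}
These relations are linear, so they also hold for sums of profiles. The first entry of a sum never increases, and the second does not increase while it exceeds the first. This proves (a). Both derivatives are at most $2\|V\|_\infty/\epsilon$ in absolute value. In the range of (b), $V$ therefore stays below $p$, and (b) follows. \qed

\subsection{Proof for Proposition~\ref{prop:dim}}

Fix $\sigma$ and put $\bar h=h/\sigma$ and $\delta=\delta(\cD)$. Taking expectations in $\ip{\sigma g-e}{e-y_1}\ge0$ gives $R\le a+\bar h\sqrt R$. Since $e-y_0\in\cD$,
\[
 a=\E\ip g{e-y_0}/\sigma\le\sqrt\delta\,(\sqrt R+\bar h).
\]
These inequalities imply that $R$ and $a$ are at most $(\sqrt\delta+2\bar h)^2$. So is $\theta$, because $\theta\le R$.

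Take $\sigma=s\sqrt{n/2}$. Then $\theta$ and $a$ obey the claimed bound. The score of this $\sigma$ is $\sigma/\sqrt{n-\theta}\le s$, so Proposition~\ref{prop:reg}(a) finishes the proof. \qed

\subsection{Proof for Proposition~\ref{prop:add}}

Write $\hat v=(\hat v_1,\hat v_2)$, $\rho=\|r\|$, and $\chi=\sqrt{T/p}$. The symbol $O^*$ hides a factor $(k/\epsilon)^C$. By hypothesis, every $O^*(\chi)$ below is much smaller than $\epsilon^2$. We work on the event $\hat v\in(-2p,(1-\epsilon/2)p)^2$. There both $f$ and $\nu^2/\hat s^2$ lie in $[\epsilon p/2,3p]$, so
\begin{equation}\label{eq:rho}
 \epsilon\sqrt p/4\le\rho/\nu\le\sqrt{18p/\epsilon}.
\end{equation}
Put $w_i=Q_i^TP^Tr/\rho$ and $H_i=-\ip{e_i}{w_i}$. By optimality, $e_i$ lies in the face of $\cC_i$ exposed by the unit vector $w_i$. Pairing the definition of $r$ with $r/\rho$ gives
\begin{equation}\label{eq:sum}
 \sum_iH_i=\rho-\nu^2/\hat s=\hat s\,(\hat v_1-\hat v_2).
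\end{equation}

Apply the second standard fact to $Q_i\cC_i$ and to the sum of the other rotated sets and the unit ball of $\ker P$. Almost surely, $\ker P$ and the direction spaces of the rotated exposed faces are linearly independent. In particular, the minimizer $e$ is unique. In Steps 1--3 the sets are polytopes.

\textbf{Step 1: reduce to Gaussian denoising.}
Let $d_i$ be the face dimension of $e_i$. By the independence just noted, the projection of $\nu g$ onto $P\sum_iQ_i\cC_i$ has face dimension $\sum_id_i$. Put $j=p-\sum_id_i$. Lemma~\ref{lem:div} in $\R^p$, with $\Phi=r/\nu$ and $\lambda=\chi$, gives
\begin{equation}\label{eq:jf}
 j=f+O^*(\chi p),\qquad j\ge\epsilon p/4 .
\end{equation}
Write $\nu g=P(\xi+\xi')$ with independent isotropic Gaussian vectors of variances $\zeta^2$ and $\nu^2-\zeta^2$. For each $i$, apply Lemma~\ref{lem:dom} to $\cC_i$ and
\[
 \cC'=\sum_{l\ne i}Q_l\cC_l+\ker P-\xi',
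\]
with $\cG_\sigma$ defined by \eqref{eq:typ}. The numbers $\rho$ and $j$ of that lemma are the present ones, and \eqref{eq:rho} and \eqref{eq:jf} verify its conditions. We obtain $\sigma_i,\psi_i$ such that $g_i=(e_i+\psi_iw_i)/\sigma_i$ satisfies \eqref{eq:typ} for $(\cC_i,\sigma_i)$, and
\begin{equation}\label{eq:psi}
 \psi_i=\hat s\,(n-d_i)\,(1+O^*(\chi)).
\end{equation}
The exceptional events have total probability at most $e^{-T/2}$. Note that $e_i=\Pi_{\cC_i}(\sigma_ig_i)$ and $d_i\le p\le n/2$. We attach the subscript $i$ to the quantities in \eqref{eq:profile} and \eqref{eq:typ}.

\textbf{Step 2: use the sum rule.}
Let $\vartheta_i=\|g_i\|^2-\ip{g_i}{w_i}^2\ge0$. There are two cases.

If $\hat R_i>100n$, then $\psi_i/\sigma_i\ge8.9\sqrt n$, while $\|g_i\|\le1.1\sqrt n$. Hence $H_i=\psi_i-\sigma_i\ip{g_i}{w_i}\ge0.85\psi_i$, and \eqref{eq:psi} gives
\begin{equation}\label{eq:case1}
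 H_i/\hat s+d_i\ge0.8n .
\end{equation}

If $\hat R_i\le100n$, then $\hat a_i=d_i+O(\sqrt{nT})$ and $\psi_i/\sigma_i\le12\sqrt n$. Consequently
\[
 \ip{g_i}{w_i}=\frac{\sigma_i(\|g_i\|^2-\hat a_i)}{\psi_i}\ge c\sqrt n ,
\]
and by \eqref{eq:psi},
\begin{equation}\label{eq:si}
 \hat s_i:=\frac{\sigma_i}{\ip{g_i}{w_i}}=\hat s\,(1+O^*(\chi)).
\end{equation}
Resolving $e_i$ along and across $w_i$ gives the identities
\[
 H_i=\hat s_i(\vartheta_i-\hat a_i),\qquad
 \hat R_i=\vartheta_i+\frac{(\vartheta_i-\hat a_i)^2}{\ip{g_i}{w_i}^2}.
\]
The second implies $\hat R_i\le C(\vartheta_i+|\hat a_i|)$. With Lemma~\ref{lem:typ}, this yields
\begin{equation}\label{eq:Ri}
 \hat R_i\le C(\vartheta_i+d_i+T),\quad
 |\hat a_i-d_i|\le C\chi(\vartheta_i+p).
\end{equation}
The first identity now gives
\begin{equation}\label{eq:case2}
 H_i/\hat s+d_i=\vartheta_i+O^*(\chi)(\vartheta_i+p),
\end{equation}
which is at least $-O^*(\chi p)$.

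By \eqref{eq:sum} and \eqref{eq:jf},
\[
 \sum_i(H_i/\hat s+d_i)=\hat v_1+O^*(\chi p)\le n/2 .
\]
This excludes \eqref{eq:case1}. Summing \eqref{eq:case2} then shows that
\begin{equation}\label{eq:emp}
 \sum_i(\vartheta_i,d_i)=\hat v+O^*(\chi p).
\end{equation}

\textbf{Step 3: pass to expectations.}
By \eqref{eq:Ri} and \eqref{eq:emp}, $\sum_i\hat R_i\le Cp$. Since $\sigma_i\le C\hat s\sqrt n$ by \eqref{eq:si}, we have
\begin{equation}\label{eq:err}
 \|e\|^2=\sum_i\sigma_i^2\hat R_i\le C\hat s^2np .
\end{equation}
The first error in \eqref{eq:typ} is now $O(\chi p)$. Compare
\[
 \vartheta_i=\frac{\|g_i\|^2\hat R_i-\hat a_i^2}{\|g_i\|^2-2\hat a_i+\hat R_i},\qquad
 \hat s_i=\frac{\sigma_i}{\sqrt{\|g_i\|^2-\vartheta_i}}
\]
with \eqref{eq:profile}. The first denominator is at least $(\|g_i\|^2-\hat a_i)^2/\|g_i\|^2\ge cn$, and the second is at least $c\sqrt n$. Thus $\vartheta_i=\theta_i+O(\chi p)$ and $\hat s_i=s_i(1+O(\chi))$. We conclude that
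\begin{equation}\label{eq:final}
 \sum_i(\theta_i,a_i)=\hat v+O^*(\chi p),\quad s_i=\hat s\,(1+O^*(\chi)).
\end{equation}

\textbf{Step 4: general sets.}
Approximate each $\cC_i$ from within by polytopes. By Fatou's lemma, with probability at least $1-e^{-T/2}$ the exceptional event is avoided along a subsequence. The residuals converge, and so do the minimizers, by uniqueness. Along a further subsequence the $\sigma_i$ converge to positive limits, by \eqref{eq:si}. The quantities \eqref{eq:profile} are continuous in $(\cC,\sigma)$, and the condition on $\hat v$ is open. Hence \eqref{eq:err} and \eqref{eq:final} hold for the original sets.

Each $(\theta_i,a_i)$ is nonnegative, and so is at most $(1-\epsilon/4)p$ by \eqref{eq:final}. It therefore equals $v_{\cC_i}(s_i)$. Proposition~\ref{prop:reg}(b) allows us to replace $s_i$ by $\hat s$ at a cost of $O^*(\chi p)$. \qed

\subsection{Proof for Proposition~\ref{prop:test}}

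Take $\Lambda=e^{6t}$ and $T=(\epsilon/k)^{C_1}p$. Choose $C_1$ so large that the error in Proposition~\ref{prop:add} is at most $\kappa p/4$. Consider all $\tau$ in the grid and all powers $\nu$ of $1+\kappa^4$ in $[1/\Lambda,\Lambda]$. There are at most $e^{Ckt}$ such pairs. The hypothesis on $t$ makes $T$ larger than any prescribed multiple of $kt$, so union bounds over these pairs are affordable. We also require $|\|g\|^2-p|\le p/4$. Put $\tilde\eta=U(MM^T)^{-1/2}\eta$.

\textbf{Step 1: oblivious noise.}
The joint law of the matrices $PQ_i$ does not depend on $P$, so they are independent of $\tilde\eta$. In the coordinates $Q_i^Tx_i$, every test is a function of these matrices, $\tilde\eta$, and $g$.

Condition on $(M,\eta)$, and assume $\eta\ne0$, since otherwise we may take $\cC_0=\{0\}$. The vector $\tilde\eta$ is distributed as $p$ coordinates of an $\cN(0,(N^2/n)I_m)$ vector conditioned to have norm $\|M^\dagger\eta\|$. Its density relative to $\cN(0,(N^2/n)I_p)$ is a value of the $\chi^2_{m-p}$ density divided by the $\chi^2_m$ density at $m$. This ratio is at most $C\sqrt m$; compare \cite{df}.

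At the cost of this factor in the failure probability, we may take $\tilde\eta=Px_0$ with $x_0\sim\cN(0,(N^2/n)I_n)$. We have $\|x_0\|\le2N$ except with probability $e^{-n/2}$. Given its norm, $x_0=Q_0\hat x_0$ with $Q_0$ uniform. Proposition~\ref{prop:add} applies with $\cC_0=\{-\hat x_0\}$ and $\cC_i=\cC_i(\tau_i)$. Thus, for all pairs $(\tau,\nu)$, the condition $\hat v\in[-p,(1-\epsilon)p]^2$ implies
\begin{equation}\label{eq:sound}
\begin{gathered}
 \|\hat v-V(\tau,\hat s)\|_\infty\le\kappa p/2,\\
 \|x-x\na\|\le C\hat s\sqrt{np}.
\end{gathered}
\end{equation}

\textbf{Step 2: arbitrary noise.}
The data in \eqref{eq:P} are the noiseless data with $g$ replaced by $g'=g+\tilde\eta/\nu$. Condition on everything except $g$, and suppose that $\|\tilde\eta\|\le\nu\sqrt T/4$. The likelihood ratio of $g'$ to $g$ has second moment at most $e^{T/16}$. By the Cauchy--Schwarz inequality, the probability that this bound on $\tilde\eta$ holds and the conclusion of Proposition~\ref{prop:add} fails for $g'$ is at most $e^{-T/5}$.

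If $\hat v\in[-p,(1-\epsilon)p]^2$, then using $g'$ in \eqref{eq:stats} changes $f$ by at most $\sqrt T\|r\|/\nu\le C\sqrt{Tp/\epsilon}$. For large $C_1$, the modified statistics lie in the open box of Proposition~\ref{prop:add}, and the changes in $\hat v/p$ and $\log\hat s$ are at most $\kappa^3$. So \eqref{eq:sound} holds again, with $\cC_0=\{0\}$. Below we only use $\nu\ge s\sqrt{\epsilon p/2}$. For such $\nu$, the assumption $s\sqrt{np}\ge(k/\epsilon)^CN$ gives the required bound on $\tilde\eta$.

\textbf{Step 3: the two claims.}
Claim (a) follows from \eqref{eq:accept}, \eqref{eq:sound}, and Proposition~\ref{prop:reg}(b).

For (b), start from a grid value $\nu\in[n^4,2n^4]$. There $\|r-\nu g\|\le Cn$, so $\hat v\in[-p/2,p/2]^2$ and $\hat s>1\ge s$. Now descend through the grid. Suppose that the current $\nu$ has $\hat v\in[-p,(1-\epsilon)p]^2$ and $\hat s\ge s$. By \eqref{eq:sound} and Proposition~\ref{prop:reg}(a),
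\[
 \hat v\in[-\kappa p,(1-2\epsilon+\kappa)p]^2 .
\]
The residual is $\|g\|$-Lipschitz in $\nu$. Also $f\ge\epsilon p$ and $\|r\|\ge\nu f/\|g\|$. One grid step therefore changes $\hat v/p$ and $\log\hat s$ by at most $C\kappa^4/\epsilon\le\kappa^2$. In particular, the next $\hat v$ lies in $[-p,(1-\epsilon)p]^2$.

Since $\hat s\le\nu/\sqrt{\epsilon p}$ throughout, we eventually reach a first $\nu$ with $\hat s<s$. It satisfies \eqref{eq:accept}, which forces it to lie in the range scanned by the test. \qed

\subsection{Proof for Theorem~\ref{thm}}

There are at most $Ct/\epsilon^2$ sweeps. The lists in use have size $O(\kappa^{-2})$, the menus have size $O(t\kappa^{-2})$, and a test solves $O(\kappa^{-5})$ programs. This gives the stated count.

Take $\Gamma=1$, work on the event of Proposition~\ref{prop:test}, and fix an admissible $z$. Suppose first that the noise is oblivious. Put
\[
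 \beta_*=C_2\Big(\frac N{\sqrt\epsilon}+\frac{\|x\na-z\|}\epsilon\Big)+e^{-t}
\]
with $C_2$ large. We may assume $\beta_*\le\sqrt{np}$, and hence $N\le n$, because every possible output has error at most $2\sqrt k$. Define the budgets $B_0=36pN^2/\beta_*^2$ and
\[
 B_i=\Big(\sqrt{\delta(\cD_i(z_i))}+3\sqrt p\,\Big(\frac{\|x_i\na-z_i\|}{\beta_*}+\kappa\Big)\Big)^2 .
\]
By \eqref{eq:thresh}, $\Delta(z)\le(1-8\epsilon)p$. The triangle inequality in $\R^k$ gives
\begin{equation}\label{eq:budget}
 \sum_{i=0}^kB_i\le(1-7\epsilon)p .
\end{equation}
For a prefix or a suffix, let $V(\cdot,s)$ be the sum of the profiles of the signals that it covers, without $\cC_0$.

We prove by induction that every sweep with $\beta\ge\beta_*$ is completed. The hypotheses at the start of a sweep are:
\begin{enumerate}
\item[(i)] $\|x-x\na\|\le2C_0\beta$;
\item[(ii)] each $\cS_i$ contains some $\varsigma$ with $V(\varsigma,s)\le\sum_{l>i}B_l+2\epsilon p$.
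\end{enumerate}
Both hold initially, since $\|x\na\|\le\sqrt k$ and Proposition~\ref{prop:dim} gives $v_{\cC_i(0)}(1)\le9/n$.

\textbf{Step 1: each menu contains a good level.}
By (i), $\|x_i-z_i\|\le3C_0\beta$. Hence $\ell_i\le\gamma_i(z_i)$ and $\dist(z_i,\ell_i\cK_i)\le6C_0\beta$. The function $\tau\mapsto\dist(z_i,\tau\cK_i)$ is convex and $1$-Lipschitz, and it vanishes at $\gamma_i(z_i)$. Either $\gamma_i(z_i)-\ell_i\le e^{-2t}$, or an offset in \eqref{eq:menu} approximates this gap from below within the factor $1-\kappa^2$. So some $\tau_i^\circ\in\cT_i$ satisfies $\tau_i^\circ\le\gamma_i(z_i)$ and
\[
 \dist(z_i,\tau_i^\circ\cK_i)\le6C_0\kappa^2\beta+2e^{-2t}\le\kappa\beta .
\]
Since $\tau_i^\circ\cK_i\subset z_i+\cD_i(z_i)$, Proposition~\ref{prop:dim} applies with $h=\|x_i\na-z_i\|+\kappa\beta$. It gives $v_{\cC_i(\tau_i^\circ)}(s)\le B_i$. It also gives $v_{\cC_0}(s)\le B_0$.

\textbf{Step 2: the lists stay short.}
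Suppose that $\pi$ is considered with a suffix $\varsigma$, and that some $\pi'$ already in $\cP_i$ has $\|V(\pi',s)-V(\pi,s)\|_\infty\le\kappa p$. By Proposition~\ref{prop:test}(a),
\[
 V(\pi'\varsigma,s)\le(1-3\epsilon+2\kappa)p\le(1-2\epsilon)p .
\]
The test of $\pi'\varsigma$ therefore accepts, with a value within $3\kappa p$ of $\hat v$, and $\pi$ is not added. The members of $\cP_i$ thus give points of $[0,p]^2$ that are more than $\kappa p$ apart in the maximum norm. There are at most $(1+1/\kappa)^2$ of them.

\textbf{Step 3: a good prefix survives.}
We claim that $\cP_i$ contains some $\pi_i$ with
\begin{equation}\label{eq:prefix}
 V(\pi_i,s)\le\sum_{l=1}^iB_l+5i\kappa p .
\end{equation}
This is trivial for $i=0$. Given $\pi_{i-1}$, let $\pi$ be its extension by $\tau_i^\circ$, and let $\varsigma$ be as in (ii). Since $5k\kappa\le\epsilon$, \eqref{eq:budget} gives $V(\pi\varsigma,s)\le(1-4\epsilon)p$. The test accepts with $\hat v\le(1-3\epsilon)p$, so $\pi$ is not skipped.

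If $\pi$ is added, the claim holds. Otherwise some $\pi'\in\cP_i$ has a test value within $3\kappa p$ of that of $\pi$, for a common suffix. The contributions of that suffix and of $\cC_0$ cancel. Thus $\|V(\pi',s)-V(\pi,s)\|_\infty\le5\kappa p$, and $\pi'$ satisfies \eqref{eq:prefix}.

\textbf{Step 4: close the induction.}
By Steps 2 and 3, no list causes a stop. Proposition~\ref{prop:test}(a) gives $\|x'-x\na\|\le C_0\beta$. So $\|x'-x\|\le3C_0\beta$, the sweep is completed, and (i) holds at the next scale. By Proposition~\ref{prop:reg}(b), passing to that scale increases the left side of \eqref{eq:prefix} by at most $\epsilon p/8$. This proves (ii) for the reversed order.

The last sweep with $\beta\ge\beta_*$ has $\beta\le2\beta_*$, and so leaves an error of at most $2C_0\beta_*$. By Proposition~\ref{prop:test}(a), any later update has error at most $C_0\beta_*$. This proves \eqref{eq:main}.

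For arbitrary noise, replace $N/\sqrt\epsilon$ by $(k/\epsilon)^CN$ in $\beta_*$, so that Proposition~\ref{prop:test} covers all scales with $\beta\ge\beta_*$. The induction is unchanged. Later tests may be unreliable, but the stopping rule limits each later update to $3C_0\beta$. These movements sum to at most $96C_0\beta_*/\epsilon^2$, which gives the last assertion. \qed

\end{document}
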